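# A SHORT PROOF OF THE CHI-SQUARE APPROXIMATION FOR PARTIAL PENALIZED TESTS IN HIGH DIMENSIONAL GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the theorem of Shi, Song, Chen and Li (2019) that the partial penalized Wald, score and likelihood ratio statistics are approximately noncentral $\chi^2$. The proof rests on one bound for the Hessian of the log-likelihood. The bound shows that the constrained and unconstrained estimators are approximate orthogonal projections of the score. It also determines the moment generating function of the common leading term of the three statistics. No Berry–Esseen inequality is needed, and the Lyapunov condition of the original theorem can be dropped. Two examples show that the original statement must be understood for local maximizers, and that it needs a rate for the dispersion estimator when the number of constraints diverges.

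*Keywords and phrases:* Chi-square approximation, Exponential family, Linear hypothesis, Partial penalization.

## 1. Introduction.

Folded-concave penalized likelihood selects variables consistently in sparse regression models (Fan and Li, 2001; Fan and Lv, 2011). Fan and Peng (2004) based a likelihood ratio test on it for slowly growing dimension. Shi, Song, Chen and Li (2019), hereafter SSCL, carried all three classical tests over to ultrahigh dimension by leaving the tested coefficients unpenalized. Their main result, Theorem 3.1, is a $\chi^2$ approximation under the null and under local alternatives, where the number $r$ of constraints may diverge. Jacobson (2024) obtained the corresponding result for estimators computed by local linear approximation. Ham, Yu and Jacobson (2026) treated Wald and score tests for streaming data, by combining Bahadur representations with a Gaussian approximation.

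We work in the setting of SSCL. The covariates $X_1,\dots,X_n\in\mathbb R^p$ are nonrandom, with $p\ge2$. The responses are independent, and $Y_i$ has density

$$\exp\left\{\frac{yz-b(z)}{\phi_0}\right\}c(y)\qquad\text{at } z=X_i^T\beta_0. \tag{1.1}$$

Here $\phi_0>0$ is fixed, (1.1) is a probability density for each $z$, and $b$ has three continuous derivatives with $b''>0$.

The proof in SSCL starts from expansions of the two estimators and a lemma of seven matrix estimates. It expands each statistic separately, and then applies the multivariate Berry–Esseen inequality of Bentkus (2004) and an anti-concentration lemma. Our starting point is that, in standardized coordinates, the log-likelihood ratio is $\xi^Tu-B(u)$, where $\xi$ is the score and $B$ is the cumulant generating function of $\xi$. A bound on $\nabla^2B-I$ can therefore be used twice. It makes the likelihood nearly quadratic, and it makes the law of the score close enough to Gaussian for a $\chi^2$ limit.

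Several of the ideas we use are known. Viewing a likelihood ratio statistic as a squared distance goes back to Chernoff (1954). Quadratic expansions in growing dimension appear in Portnoy (1988) and, in finite-sample form, in Spokoiny (2024). Our treatment of the inactive coordinates follows Fan and Lv (2011).

The Gaussian integral in our last step is the Hubbard–Stratonovich identity. It was used for tail bounds by Hsu, Kakade and Zhang (2012), and with truncation by Spokoiny and Zhilova (2013). The closest result is Proposition 4.1 of Spokoiny (2023), which compares the moment generating function of a squared norm with its Gaussian counterpart. That result assumes bounds on third and fourth cumulants, together with a global sub-Gaussian bound that Poisson responses do not satisfy. We truncate both variables in the integral, and need only a local bound on second derivatives.

The paper makes three contributions. First, it proves both the estimation theorem and the testing theorem of SSCL in four short steps, using only standard facts about weak convergence. Second, it removes their Lyapunov condition, which limits $r$ to $o(n^{2/7})$; our result allows $r=o(n^{1/3})$. Third, it corrects the case $r\to\infty$. There the remainder $o_p(r)$ obtained by SSCL is too large, and their theorem is false if the dispersion estimator $\hat\phi$ is merely consistent. We obtain the remainder $o_p(\sqrt r)$ and assume $\sqrt r(\hat\phi-\phi_0)=o_p(1)$. This is the original assumption when $r$ is bounded, and it holds for every choice of $\hat\phi$ that SSCL implement.

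Sections 2 and 3 state the results for the estimators and the tests. Section 4 gives the two counterexamples, and Section 5 contains the proofs. Equation numbers quoted from SSCL are those of their manuscript.

## 2. Partial penalized estimators.

### 2.1. *Model setup.*

Let $X$ be the $n\times p$ design matrix, with columns $X^j$, and let $Y$ be the response vector. An index set used as a subscript selects entries of a vector or columns of a matrix. We write $\|\cdot\|$ for the Euclidean and operator norms. For $z\in\mathbb R^n$, put $\mu(z)=(b'(z_i))_{i\le n}$ and $\Sigma(z)=\mathrm{diag}\{b''(z_i)\}$. Let $\varepsilon=Y-\mu(X\beta_0)$.

The null hypothesis is $H_0:C\beta_{0,\mathcal M}=t$, where $|\mathcal M|=m$ and $C$ is an $r\times m$ matrix of rank $r\ge1$. Put

$$L_n(\beta)=\frac1n\sum_{i=1}^n\{Y_iX_i^T\beta-b(X_i^T\beta)\},\qquad Q_n(\beta,\lambda)=L_n(\beta)-\sum_{j\notin\mathcal M}p_\lambda(|\beta_j|).$$

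The penalty $p_\lambda$ is nondecreasing, concave and continuously differentiable on $[0,\infty)$, and $p_\lambda'(0+)=\rho_0\lambda$ for a constant $\rho_0>0$. The estimators $\hat\beta_0$ and $\hat\beta_a$ are local solutions of the respective problems

$$\text{maximize } Q_n(\beta,\lambda_{n,0})\ \text{ subject to } C\beta_{\mathcal M}=t, \tag{2.1}$$

$$\text{maximize } Q_n(\beta,\lambda_{n,a}). \tag{2.2}$$

### 2.2. *Properties of the estimators.*

Let $S=\{j\notin\mathcal M:\beta_{0,j}\ne0\}$, $s=|S|$ and $d_n=\min_{j\in S}|\beta_{0,j}|/2$. Let $A=\mathcal M\cup S$, with $\mathcal M$ listed first, and let $k=s+m$. Define

$$K(\beta)=n^{-1}X_A^T\Sigma(X\beta)X_A,\qquad K_n=K(\beta_0),\qquad \bar C=(C,\ O_{r\times s}),\qquad \Psi=\bar CK_n^{-1}\bar C^T,$$

$$h_n=C\beta_{0,\mathcal M}-t,\qquad \mathcal N_0=\{\beta:\ \beta_{A^c}=0,\ \|\beta-\beta_0\|\le\sqrt{k\log (n)/n}\}.$$

The local concavity of $p_\lambda$ at $x>0$ is the upper limit of $\{p_\lambda'(x_1)-p_\lambda'(x_2)\}/(x_2-x_1)$ as $x_1<x_2$ tend to $x$. Let $\kappa_\lambda$ be its supremum over the points $|\beta_j|>0$ with $j\in S$ and $\beta\in\mathcal N_0$. The following conditions are those of SSCL. Requirements on $d_n$ and $\kappa_\lambda$ are void if $s=0$.

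**(A1)** For some constant $c_0>0$,

$$\max_j\|X^j\|_\infty=O(\sqrt{n/\log p}),\qquad \max_j\|X^j\|=O(\sqrt n),$$

$$\inf_{\beta\in\mathcal N_0}\lambda_{\min}\{K(\beta)\}\ge c_0,\qquad \lambda_{\max}(K_n)=O(1),\qquad \max_{j\notin A}\|X_A^T\Sigma(X\beta_0)X^j\|=O(n),$$

$$\max_j\sup_{\beta\in\mathcal N_0}\lambda_{\max}\Big\{\sum_{i=1}^n|X_{ij}\,b'''(X_i^T\beta)|\,X_{i,A}X_{i,A}^T\Big\}=O(n).$$

**(A2)** Both $\lambda=\lambda_{n,0}$ and $\lambda=\lambda_{n,a}$ satisfy

$$d_n\gg\lambda\gg\sqrt{\max(k,\log p)/n},\qquad p_\lambda'(d_n)=o\{(kn)^{-1/2}\},\qquad \kappa_\lambda=o(1).$$

**(A3)** For some constants $M,v_0>0$ and all $i$, $\ M^2\,\mathrm E\{e^{|\varepsilon_i|/M}-1-|\varepsilon_i|/M\}\le v_0/2$.

**(A4)** $\|h_n\|=O\{\sqrt{\min(k-r,r)/n}\}$ and $\lambda_{\max}\{(CC^T)^{-1}\}=O(1)$.

**THEOREM 2.1.** *Under (A1)–(A4) and $k=o(n^{1/2})$, there are estimators $\hat\beta_0$ and $\hat\beta_a$ with the following properties.*

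*(i) With probability tending to 1, they are strict local solutions of (2.1) and (2.2), and the support of each outside $\mathcal M$ is exactly $S$.*

*(ii) $\|\hat\beta_a-\beta_0\|=O_p(\sqrt{k/n})$ and $\|\hat\beta_0-\beta_0\|=O_p(\sqrt{(k-r)/n})$.*

*(iii) Any local solution of (2.1) or (2.2) that vanishes outside $A$ and is within $O_p(\sqrt{k/n})$ of $\beta_0$ equals the corresponding estimator with probability tending to 1.*

*(iv) If $k=o(n^{1/3})$, then, with $P_n=K_n^{-1/2}\bar C^T\Psi^{-1}\bar CK_n^{-1/2}$ and remainders measured in Euclidean norm,*

$$\sqrt n(\hat\beta_a-\beta_0)_A=n^{-1/2}K_n^{-1}X_A^T\varepsilon+o_p(1),$$

$$\sqrt n(\hat\beta_0-\beta_0)_A=n^{-1/2}K_n^{-1/2}(I-P_n)K_n^{-1/2}X_A^T\varepsilon-\sqrt nK_n^{-1}\bar C^T\Psi^{-1}h_n+o_p(1).$$

**REMARK 2.1.** This is Theorem 2.1 of SSCL, with the bias term written as in their (5.20) and with uniqueness made explicit. SSCL denote the estimators by "arg max", but their theory concerns these local solutions, as Jacobson (2024) also points out. Section 4.2 shows that it does not hold for global maximizers.

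## 3. The three partial penalized tests.

### 3.1. *Test statistics.*

Let $\hat A_0$ be the union of $\mathcal M$ and the support of $\hat\beta_0$, and put $\hat K_0=n^{-1}X_{\hat A_0}^T\Sigma(X\hat\beta_0)X_{\hat A_0}$. Define $\hat A_a$ and $\hat K_a$ from $\hat\beta_a$ in the same way, and let $\hat\Omega$ be the $\mathcal M\times\mathcal M$ block of $\hat K_a^{-1}$. For an estimator $\hat\phi$ of $\phi_0$, the statistics are

$$T_L=2n\{L_n(\hat\beta_a)-L_n(\hat\beta_0)\}/\hat\phi, \tag{3.1}$$

$$T_W=n(C\hat\beta_{a,\mathcal M}-t)^T(C\hat\Omega C^T)^{-1}(C\hat\beta_{a,\mathcal M}-t)/\hat\phi, \tag{3.2}$$

$$T_S=\{Y-\mu(X\hat\beta_0)\}^TX_{\hat A_0}(n\hat K_0)^{-1}X_{\hat A_0}^T\{Y-\mu(X\hat\beta_0)\}/\hat\phi. \tag{3.3}$$

The powers of $n$ are the usual ones, as used in Section 5 of SSCL.

### 3.2. *Limiting distributions.*

Let $\chi^2(r,\gamma)$ denote a $\chi^2$ variable with $r$ degrees of freedom and noncentrality $\gamma$. Put $\gamma_n=nh_n^T\Psi^{-1}h_n/\phi_0$.

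**THEOREM 3.1.** *Suppose that (A1)–(A4) hold, that $k=o(n^{1/3})$, and that*

$$\sqrt r\,(\hat\phi-\phi_0)=o_p(1). \tag{3.4}$$

*Then any two of $T_L,T_W,T_S$ differ by $o_p(\sqrt r)$, and each of them satisfies*

$$\sup_x\big|\Pr(T\le x)-\Pr\{\chi^2(r,\gamma_n)\le x\}\big|\to0. \tag{3.5}$$

**REMARK 3.1.** SSCL also assume the Lyapunov condition

$$\frac{r^{1/4}}{n^{3/2}}\sum_{i=1}^n\big(X_{i,A}^TK_n^{-1}X_{i,A}\big)^{3/2}\to0. \tag{3.6}$$

This is a real restriction. We have $\sum_ib''(X_i^T\beta_0)X_{i,A}^TK_n^{-1}X_{i,A}=nk$, and (A3) gives $b''(X_i^T\beta_0)\le v_0/\phi_0$. By Jensen's inequality, the left side of (3.6) is at least a positive multiple of $r^{1/4}k^{3/2}/\sqrt n$. Since $k\ge r$, (3.6) forces $r=o(n^{2/7})$.

**REMARK 3.2.** SSCL assume $\hat\phi-\phi_0=o_p(1)$ in place of (3.4). The two conditions agree for bounded $r$. For diverging $r$, Section 4.1 shows that the rate in (3.4) cannot be weakened, even under (3.6).

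Let $\chi^2_\alpha(r)$ be the upper $\alpha$-quantile of $\chi^2(r,0)$. Evaluating (3.5) at this point gives the size and local power.

**COROLLARY 3.1.** *In the setting of Theorem 3.1, for $0<\alpha<1$ and each of the three statistics,*

$$\Pr\{T>\chi^2_\alpha(r)\}=\Pr\{\chi^2(r,\gamma_n)>\chi^2_\alpha(r)\}+o(1).$$

*Under $H_0$, this probability tends to $\alpha$.*

### 3.3. *The nuisance parameter.*

For logistic and Poisson regression, $\hat\phi=\phi_0=1$ and (3.4) is trivial. For the Gaussian linear model, SSCL use $\hat\phi=\|Y-X\hat\beta_a\|^2/(n-|\hat A_a|)$. By Theorem 2.1, (A1) and the triangle inequality,

$$\|Y-X\hat\beta_a\|=\|\varepsilon\|+O_p(\sqrt k)=\sqrt{n\phi_0}+O_p(\sqrt k).$$

Hence $\sqrt r(\hat\phi-\phi_0)=O_p(k/\sqrt n)=o_p(1)$, and (3.4) holds here too.

## 4. Examples.

Both examples use the Gaussian linear model with $\phi_0=1$. The penalty is SCAD (Fan and Li, 2001) with $\lambda_{n,0}=\lambda_{n,a}=\lambda=n^{-1/4}$. It vanishes at $0$ and takes a constant value $\bar p\asymp n^{-1/2}$ on $[3.7\lambda,\infty)$. We let $n$ run through the powers of 2, so that orthogonal columns with entries $\pm1$ can be taken from a Hadamard matrix.

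### 4.1. *A consistent dispersion estimator is not enough.*

Let $r=m=\lfloor n^{1/4}\rfloor$, and let $X$ consist of $p=r+1$ such columns. Take $\mathcal M=\{1,\dots,r\}$, $C=I$, $t=0$ and $\beta_0=(0,\dots,0,1)^T$. Then $H_0$ and (A1)–(A4) hold, and the left side of (3.6) is $O(n^{-1/16})$.

By orthogonality, $\hat\phi T_W=\|X_{\mathcal M}^TY\|^2/n$, which has the law of $\chi^2(r,0)$. For nonrandom $\hat\phi>0$, the central limit theorem gives

$$\Pr(T_W\le r)=\Phi\{\sqrt{r/2}\,(\hat\phi-1)\}+o(1),$$

where $\Phi$ is the standard normal distribution function. Since $\Pr\{\chi^2(r,0)\le r\}\to1/2$, (3.5) holds only if (3.4) does. For instance, it fails for the consistent choice $\hat\phi=1+r^{-1/4}$.

The step of SSCL that breaks down is their (5.31). For any fixed $\epsilon>0$, the probability that $\chi^2(r,0)$ lies in $[r-\epsilon r,r+\epsilon r]$ tends to 1, so an error of order $o_p(r)$ cannot be neglected.

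### 4.2. *Global maximizers.*

Let $X^1,X^2,X^3$ be three such columns, and let $X^4=X^1+X^2+X^3$. Take $\beta_0=(0,1,1,0)^T$ and $\mathcal M=\{1\}$, and test $\beta_{0,1}=0$. Again (A1)–(A4) and (3.6) hold. Up to an additive constant,

$$-Q_n(\beta,\lambda)=\frac12\sum_{j=1}^3(\beta_j+\beta_4-y_j)^2+\sum_{j=2}^4p_\lambda(|\beta_j|),$$

where $y_j=(X^j)^TY/n=\beta_{0,j}+O_p(n^{-1/2})$.

At $(-1,0,0,1)^T$, the right side is $\bar p+O_p(1/n)$, which is below $2\bar p$ with probability tending to 1. On that event, a global maximizer of $Q_n$ has $\min(|\beta_2|,|\beta_3|)<3.7\lambda$. The quadratic term forces $\beta_2-\beta_1$ and $\beta_3-\beta_1$ to tend to 1, so $\beta_1\to-1$ in probability. The matrix $\hat\Omega$ has only finitely many possible values, none depending on $n$. Thus the Wald statistic, whenever defined, diverges although $H_0$ is true.

## 5. Technical proofs.

We prove Theorems 2.1 and 3.1 together, taking $n$ sufficiently large throughout. For $u\in\mathbb R^k$, define $\beta(u)$ by

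$$\beta(u)_A=\beta_{0,A}+\sqrt{\phi_0/n}\,K_n^{-1/2}u,\qquad \beta(u)_{A^c}=0.$$

The log-likelihood ratio of $\beta(u)$ to $\beta_0$ is

$$\ell(u)=\frac n{\phi_0}\{L_n(\beta(u))-L_n(\beta_0)\}=\xi^Tu-B(u),\qquad \xi=(n\phi_0)^{-1/2}K_n^{-1/2}X_A^T\varepsilon.$$

The function $B$ defined by this identity is nonrandom, and

$$B(0)=0,\qquad\nabla B(0)=0,\qquad H(u):=\nabla^2B(u)=K_n^{-1/2}K(\beta(u))K_n^{-1/2}.$$

Let $\Pr_u$ be the law of $Y$ under the parameter $\beta(u)$. It has density $e^{\ell(u)}$ with respect to the true law. As in any exponential family, $\xi$ has mean $\nabla B(u)$ and covariance $H(u)$ under $\Pr_u$. Under the true law it therefore has mean $0$ and covariance $I$.

Next, put

$$D=\Psi^{-1/2}\bar CK_n^{-1/2},\qquad \nu=\sqrt{n/\phi_0}\,\Psi^{-1/2}h_n,\qquad W=D\xi+\nu.$$

Then $DD^T=I_r$, $D^TD=P_n$ and

$$C\beta(u)_{\mathcal M}-t=\sqrt{\phi_0/n}\,\Psi^{1/2}(Du+\nu). \tag{5.1}$$

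Since $\Psi\succeq CC^T/\lambda_{\max}(K_n)$, Conditions (A1) and (A4) give

$$\|\nu\|^2=\gamma_n=O\{\min(r,k-r)\},\qquad \mathrm E\|W\|^2=r+\gamma_n=O(r). \tag{5.2}$$

The following lemma, proved in Section 5.1, is the Hessian bound on which the argument rests.

**LEMMA 5.1.** *Assume (A1), (A2) and $k=o(n^{1/2})$. There are nonrandom sequences $R$ and $\delta\to0$, with $\sqrt k\ll R\ll\sqrt n\min(1,\lambda_{n,0},\lambda_{n,a})$, such that every $u$ in $\mathcal U=\{u:\|u\|\le R\}$ satisfies $\beta(u)\in\mathcal N_0$, $\min_{j\in S}|\beta_j(u)|\ge d_n$ and*

$$\|H(u)-I\|\le\delta,\qquad \|\nabla B(u)-u\|\le\delta\|u\|,\qquad \big|2B(u)-\|u\|^2\big|\le\delta\|u\|^2. \tag{5.3}$$

*If $k=o(n^{1/3})$, they can be chosen so that also $\delta R\to0$.*

Steps 1 and 2 prove Theorem 2.1. Steps 3 and 4, in which $k=o(n^{1/3})$ and $\delta R\to0$, prove Theorem 3.1.

***Step 1: The estimators are approximate projections.*** By (5.1), the feasible sets of (2.2) and (2.1) in the coordinate $u$ are $F_a=\mathbb R^k$ and $F_0=\{u:Du+\nu=0\}$. The orthogonal projections of $\xi$ on these sets are

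$$\pi_a=\xi,\qquad \pi_0=\xi-D^TW=(I-P_n)\xi-D^T\nu.$$

They satisfy $\mathrm E\|\pi_a\|^2=k$ and $\mathrm E\|\pi_0\|^2=k-r+\gamma_n=O(k-r)$. Hence both lie in $\mathcal U$ with probability tending to 1, and we work on this event.

Fix either problem and drop the subscripts on $F$, $\pi$ and $\lambda$. Up to a constant, $nQ_n(\beta(u),\lambda)/\phi_0$ equals

$$q(u)=\ell(u)-\frac n{\phi_0}\sum_{j\in S}p_\lambda(|\beta_j(u)|).$$

On $\mathcal U$, the gradient of the penalty term has norm at most $\eta:=\sqrt{ns/(c_0\phi_0)}\,p'_\lambda(d_n)$. The penalty term also becomes convex there after adding $\kappa_\lambda\|u\|^2/(2c_0)$. By (A2), $\eta\to0$ and $\kappa_\lambda\to0$. It follows from (5.3) that $q$ is strictly concave on $\mathcal U$, and that

$$\|\xi-u-\nabla q(u)\|\le\delta\|u\|+\eta,\qquad u\in\mathcal U.$$

Let $\hat u$ be the unique maximizer of $q$ on the compact convex set $F\cap\mathcal U$, and define the estimator by $\hat\beta=\beta(\hat u)$. Optimality gives $\nabla q(\hat u)^T(\pi-\hat u)\le0$, and $\xi-\pi$ is orthogonal to $\pi-\hat u$. Therefore

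$$\|\pi-\hat u\|^2=(\xi-\hat u)^T(\pi-\hat u)\le\{\xi-\hat u-\nabla q(\hat u)\}^T(\pi-\hat u),$$

which yields

$$\|\hat u-\pi\|\le\delta\|\hat u\|+\eta. \tag{5.4}$$

In particular, $\|\hat u\|\le2(\|\pi\|+\eta)$. This proves (ii), once we note that $F_0=\{0\}$ when $k=r$. It also shows that $\hat u$ is interior to $\mathcal U$ with probability tending to 1.

Since $R\gg\sqrt k$, a local solution as in (iii) corresponds, with probability tending to 1, to a local maximizer of $q$ on $F\cap\mathcal U$. Strict concavity gives (iii). Finally, if $\delta R\to0$, then (5.4) gives

$$\hat u_a=\xi+o_p(1),\qquad \hat u_0=\xi-D^TW+o_p(1). \tag{5.5}$$

Multiplying by $\sqrt{\phi_0}K_n^{-1/2}$ proves (iv).

***Step 2: The estimators are local solutions in $\mathbb R^p$.*** The support statement in (i) follows from Lemma 5.1. It remains to show that small changes of the coordinates outside $A$ lower the objective.

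Put $\Delta=(\hat\beta-\beta_0)_A$, so that $\|\Delta\|=O(R/\sqrt n)$. For $j\notin A$, Taylor's theorem gives a point $\beta^*\in\mathcal N_0$ with

$$n\,\partial_jL_n(\hat\beta)=(X^j)^T\varepsilon-(X^j)^T\Sigma(X\beta_0)X_A\Delta-\frac12\sum_iX_{ij}b'''(X_i^T\beta^*)(X_{i,A}^T\Delta)^2.$$

By (A1), the last two terms are $O(\sqrt nR+R^2)=o(n\lambda)$, uniformly in $j$.

For the first term, expanding the exponential and using (A3) gives $\mathrm Ee^{x\varepsilon_i}\le1+v_0x^2/2$ for $|x|\le1/M$. Take $\zeta=c_1\sqrt{\log (p)/n}$ with a small constant $c_1>0$. Then (A1) gives $\mathrm E\exp\{\pm\zeta(X^j)^T\varepsilon\}\le p^{c_2}$ for a constant $c_2$. Since $\zeta n\lambda\gg\log p$,

$$\Pr\Big\{\max_j|(X^j)^T\varepsilon|>\rho_0n\lambda/4\Big\}\le2p^{1+c_2}e^{-\rho_0\zeta n\lambda/4}\to0.$$

Thus, with probability tending to 1, $\max_{j\notin A}|\partial_jL_n|<\rho_0\lambda/2$ at $\hat\beta$, and by continuity on a ball around it.

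Let $\beta$ be feasible and sufficiently close to $\hat\beta$. Obtain $\beta'$ from $\beta$ by setting the coordinates outside $A$ to zero. Because $\hat u$ is interior to $\mathcal U$, we have $\beta'=\beta(u)$ for some $u\in F\cap\mathcal U$. Passing from $\beta'$ to $\beta$ raises $L_n$ by at most $\frac12\rho_0\lambda\|\beta_{A^c}\|_1$, and raises the penalty by at least $\frac34\rho_0\lambda\|\beta_{A^c}\|_1$. Hence

$$Q_n(\beta,\lambda)\le Q_n(\beta',\lambda)\le Q_n(\hat\beta,\lambda),$$

with equality throughout only if $\beta=\hat\beta$. This proves (i) and completes the proof of Theorem 2.1.

***Step 3: Each statistic is $\|W\|^2+o_p(\sqrt r)$.*** First let $\hat\phi=\phi_0$. Since $\hat A_0=\hat A_a=A$, substitution in (3.1)–(3.3) gives

$$T_W=(D\hat u_a+\nu)^T\{DH(\hat u_a)^{-1}D^T\}^{-1}(D\hat u_a+\nu),$$

$$T_S=\nabla\ell(\hat u_0)^TH(\hat u_0)^{-1}\nabla\ell(\hat u_0),\qquad T_L=2\{\ell(\hat u_a)-\ell(\hat u_0)\}.$$

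By (5.3) and $DD^T=I$, the matrices of both quadratic forms have eigenvalues $1+O(\delta)$. By (5.3) and (5.5), the vectors are $W+o_p(1)$ and $D^TW+o_p(1)$. So $T_W$ and $T_S$ both have the form

$$\{1+O(\delta)\}\{\|W\|+o_p(1)\}^2.$$

For $T_L$, the gradient of $2\ell(u)+\|u-\xi\|^2$ is $2\{u-\nabla B(u)\}$, which has norm at most $2\delta R$ on $\mathcal U$. Hence

$$T_L=\|\hat u_0-\xi\|^2-\|\hat u_a-\xi\|^2+O(\delta R\|\hat u_a-\hat u_0\|).$$

By (5.5), the first and third norms are $\|W\|+o_p(1)$, and the second is $o_p(1)$.

Since $\|W\|=O_p(\sqrt r)$ and $\delta\sqrt r\le\delta R\to0$, all three statistics satisfy

$$T=\|W\|^2+o_p(\sqrt r). \tag{5.6}$$

A general $\hat\phi$ obeying (3.4) multiplies $T=O_p(r)$ by $1+o_p(r^{-1/2})$, which preserves (5.6).

***Step 4: The law of $\|W\|^2$.*** Write $a_n\sim b_n$ when $a_n/b_n\to1$, and $\mathrm E[\,\cdot\,;\mathcal E]$ for an expectation restricted to the event $\mathcal E$. Fix $\tau\in(0,1/8)$ and put $\theta=\tau/\sqrt r$. We claim that

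$$\mathrm E\big[e^{\theta\|W\|^2/2};\ \|W\|\le4R\big]\sim\mathrm E\,e^{\theta\chi^2(r,\gamma_n)/2}. \tag{5.7}$$

Let $V$ have the law $N(0,\theta I_r)$ and be independent of $W$. For $0\le x\le2$, put $\theta_x=\theta/(1-x\theta)\le1/6$. Completing the square gives

$$\mathrm E\big[e^{V^Tw+x\|V\|^2/2};\|V\|\le R\big]=(1-x\theta)^{-r/2}e^{\theta_x\|w\|^2/2}\Pr\{\|N(\theta_xw,\theta_xI_r)\|\le R\}. \tag{5.8}$$

If $\|w\|\le4R$, then $\|\theta_xw\|\le2R/3$. By Chebyshev's inequality, the last probability is then at least $1-2r/R^2$, which tends to 1.

We evaluate

$$J=\mathrm E\big[e^{V^TW};\ \|V\|\le R,\ \|W\|\le4R\big]$$

in two orders. Integrating over $V$ first, by (5.8) with $x=0$ and $w=W$, shows that $J$ is asymptotic to the left side of (5.7).

Now integrate over $W$ first. For $\|v\|\le R$, put $u=D^Tv$, so that $\|u\|=\|v\|$ and $v^TW=v^T\nu+B(u)+\ell(u)$. Then

$$\mathrm E\big[e^{v^TW};\|W\|\le4R\big]=e^{v^T\nu+B(u)}\,{\Pr}_u(\|W\|\le4R).$$

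Under $\Pr_u$, the vector $W$ has mean $D\nabla B(u)+\nu$ and covariance $DH(u)D^T$. By (5.2) and (5.3), the mean has norm at most $3R$ and the covariance has trace at most $2r$. So this probability is also at least $1-2r/R^2$, and

$$J\sim\mathrm E\big[e^{V^T\nu+B(D^TV)};\ \|V\|\le R\big].$$

By (5.3), $B(D^TV)$ lies between $(1-\delta)\|V\|^2/2$ and $(1+\delta)\|V\|^2/2$ when $\|V\|\le R$. Applying (5.8) with $w=\nu$ and $x=1\pm\delta$, we obtain

$$\{1-o(1)\}G(1-\delta)\le J\le\{1+o(1)\}G(1+\delta),\qquad G(x)=(1-x\theta)^{-r/2}e^{\theta_x\gamma_n/2}.$$

On $[0,2]$ we have $(\log G)'(x)=(r\theta_x+\gamma_n\theta_x^2)/2=O(\sqrt r)$. Since $\delta\sqrt r\to0$, it follows that $J\sim G(1)$. But $G(1)$ is exactly the right side of (5.7), so the claim is proved.

To deduce (3.5), we use the continuity theorem for moment generating functions: *if $\mathrm Ee^{\tau Z_n}\to\mathrm Ee^{\tau Z}$ for all $\tau$ in a nonempty open interval, all these expectations being finite, then $Z_n\to Z$ in distribution.* This is due to Curtiss (1942) for intervals containing 0; see Mukherjea, Rao and Suen (2006) for other intervals.

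By (5.2), every subsequence has a further subsequence along which $\gamma_n/r\to g<\infty$ and $r$ is either constant or tends to infinity. It suffices to prove (3.5) along such a subsequence. Put $f_n(y)=(y-r-\gamma_n)/(2\sqrt r)$. Then

$$\log\mathrm E\,e^{\tau f_n(\chi^2(r,\gamma_n))}=-\frac r2\{\log(1-\theta)+\theta\}+\frac{\gamma_n\theta^2}{2(1-\theta)}\to\log\mathrm Ee^{\tau Z}.$$

Here $Z=\{\chi^2(r,gr)-r-gr\}/(2\sqrt r)$ if $r$ is constant, and $Z$ has the law $N(0,g+1/2)$ if $r\to\infty$. Thus $f_n(\chi^2(r,\gamma_n))\to Z$ in distribution.

By (5.2), $\Pr(\|W\|\le4R)\to1$. So (5.7) and the continuity theorem show that $f_n(\|W\|^2)\to Z$ in distribution, first conditionally on $\|W\|\le4R$ and hence unconditionally. By (5.6) and Slutsky's lemma, $f_n(T)\to Z$ as well.

The distribution function of $Z$ is continuous. By Pólya's theorem, the distribution functions of $f_n(T)$ and $f_n(\chi^2(r,\gamma_n))$ therefore both converge to it uniformly. Since $f_n$ is an increasing bijection of $\mathbb R$, this proves (3.5) and Theorem 3.1. ∎

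### 5.1. *Proof of Lemma 5.1.*

Take $R=\omega\sqrt k$, where $\omega\to\infty$ so slowly that

$$\omega\ll\min\big\{\sqrt{\log n},\ \lambda_{n,0}\sqrt{n/k},\ \lambda_{n,a}\sqrt{n/k},\ \sqrt n/k\big\}.$$

If $k=o(n^{1/3})$, require also that $\omega^4\ll n/k^3$. All these upper bounds diverge, so such an $\omega$ exists.

For $u\in\mathcal U$, the vector $\Delta=\beta(u)-\beta_0$ has norm $O(R/\sqrt n)$. This is both $o(\sqrt{k\log (n)/n})$ and $o(d_n)$. Hence $\beta(u)\in\mathcal N_0$ and $\min_{j\in S}|\beta_j(u)|\ge d_n$.

Let $v\in\mathbb R^k$ be a unit vector. By the mean value theorem and the last part of (A1), for some $\beta^*\in\mathcal N_0$,

$$\big|v^T\{K(\beta(u))-K_n\}v\big|\le\sum_{j\in A}|\Delta_j|\,\frac1n\sum_{i=1}^n|X_{ij}b'''(X_i^T\beta^*)|(X_{i,A}^Tv)^2=O(\|\Delta\|_1)=O\Big(\frac{\omega k}{\sqrt n}\Big),$$

uniformly in $u$ and $v$. Since $\lambda_{\min}(K_n)\ge c_0$, the first bound in (5.3) holds with $\delta$ a constant multiple of $\omega k/\sqrt n$. Then $\delta\to0$, and $\delta R=O(\omega^2k^{3/2}/\sqrt n)\to0$ when $k=o(n^{1/3})$. The other two bounds follow by integrating once and twice along the segment from $0$ to $u$. ∎
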